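\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}

\title{A short proof of the quantum lower bound\\ for high-precision matrix scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In matrix scaling one looks for positive row and column multipliers that give a
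non-negative matrix prescribed row and column sums. Gribling and Nieuwboer proved
that a quantum algorithm needs $\Omega(n^2)$ queries to scale an entrywise-positive
$n\times n$ matrix with $\ell_2$-error $C/(n^2\sqrt{\ln n})$, even with
exponentially small success probability. Their argument combines the general
quantum strong direct product theorem with a strong convexity analysis of the
scaling potential.

We give an elementary proof. For a random sign perturbation of the all-ones matrix,
the equations for the row and column sums show directly that every precise scaling
reveals the parities of most rows. Finding these parities is hard by a degree count.

The proof also gives a stronger statement: $\ell_1$-error $C/n$ already requires
$\Omega(n^2)$ queries, and for matrices with $m$ non-zero entries, $\ell_1$-error
$Cn/m$ requires $\Omega(m)$ queries.
\end{abstract}

\section{Introduction}

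To scale a non-negative matrix is to multiply its rows and columns by positive
numbers so that its row and column sums, the \emph{marginals}, come close to given
targets. The task occurs in statistics, numerical linear algebra and optimal
transport; see~\cite{Ide16} for its history.

We only need the uniform targets, for which the precise definition is as follows.
For $\mat A\in[0,1]^{n\times n}$ and $\vec x,\vec y\in\R^n$, put
$\mat A(\vec x,\vec y)=(A_{ij}e^{x_i+y_j})_{i,j\in[n]}$, and let $\vec r$ and
$\vec c$ be the vectors of row and column sums of this rescaled matrix. We call
$(\vec x,\vec y)$ an \emph{$\eps$-$\ell_p$-scaling} of $\mat A$ if
\[
  \norm{\vec r-\vec 1/n}_p\le\eps
  \qquad\text{and}\qquad
  \norm{\vec c-\vec 1/n}_p\le\eps .
\]
A quantum algorithm accesses $\mat A$ through queries
$\lvert i,j,w\rangle\mapsto\lvert i,j,w\oplus A_{ij}\rangle$ and outputs a classical
description of $(\vec x,\vec y)$. Its cost is the worst-case number of queries.

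Quantum algorithms for this problem were given by van Apeldoorn et
al.~\cite{vAGL21}. They find an $\eps$-$\ell_1$-scaling of a matrix with $m$
non-zero entries in time $\widetilde O(\sqrt{mn}/\eps^4)$, and show that
$\Omega(\sqrt{mn})$ queries are necessary for a small constant $\eps$. For
entrywise-positive matrices with entries at least $1/\mathrm{poly}(n)$, Gribling and
Nieuwboer~\cite{GN22} obtained time $\widetilde O(n^{1.5}/\eps^2)$, which a faster
summing routine reduces to $\widetilde O(n^{1.5}/\eps)$~\cite{vAGN24}. Classical
second-order methods handle such matrices in time
$\widetilde O(n^2\,\mathrm{polylog}(1/\eps))$~\cite{CMTV17,AZLOW17}. The main lower
bound of~\cite{GN22} says that at high precision quantum algorithms cannot do
substantially better. This lower bound is the subject of the present paper.

\subsection{Lower bounds}

We give a new proof of the following theorem.

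\begin{theorem}[{\cite[Thms.~1.1 and~2.15]{GN22}}]\label{thm:GN}
For some constant $C>0$, finding a $C/(n^2\sqrt{\ln n})$-$\ell_2$-scaling of an
$n\times n$ matrix with probability at least $\frac32\exp(-n/100)$ requires
$\Omega(n^2)$ quantum queries, even when the targets are uniform and every entry is
$\Omega(1/n^2)$.
\end{theorem}

In fact we allow a larger error and a smaller success probability.

\begin{theorem}\label{thm:main}
Let $C=10^{-8}$. Suppose that a quantum algorithm finds a $(C/n)$-$\ell_1$-scaling,
with probability at least $\exp(-n/4)$, for every $n\times n$ matrix with entries in
$[\frac1{3n^2},\frac1{n^2}]$. Then it makes more than $n^2/50$ queries.
\end{theorem}

Theorem~\ref{thm:GN} follows: we have $\frac32\exp(-n/100)\ge\exp(-n/4)$, and for
$n\ge2$ an $\ell_2$-error of $C/(n^2\sqrt{\ln n})$ gives an $\ell_1$-error of at
most $C/(n^{1.5}\sqrt{\ln n})\le C/n$. Corollary~\ref{cor:sparse} treats sparse
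matrices.

The proof in~\cite{GN22} has three parts. First, it shows that deciding for each of
$n/2$ strings whether its Hamming weight is $n/2+1$ or $n/2-1$ is hard. This uses a
counting lower bound~\cite{NW99}, the tightness of the general adversary
bound~\cite{LMR11}, and the strong direct product theorem of Lee and
Roland~\cite{LR13}. Second, the strings are randomly permuted and placed in a matrix
along with their negations, and one Sinkhorn step is shown to nearly scale this
matrix. Third, a Hessian estimate and bounds on the exact scaling give local strong
convexity of a potential function, which forces every precise scaling to be close to
that Sinkhorn step.

We keep the basic idea of~\cite{GN22}: write the input bits as a perturbation of the
all-ones matrix, and read Hamming weights off the row scaling factors. What we change
is that the bits are \emph{uniformly random}, with no promise on the weights. This
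simplifies both ends of the reduction. On the query side, the weights determine the
parities of the rows, and the direct product theorem for parity takes a few lines. On
the scaling side, a random sign matrix has operator norm $O(\sqrt n)$. Using this
bound once for the column sums and once for the row sums recovers $97\%$ of the
weights. No Sinkhorn step, exact scaling, potential function or adversary bound is
needed. The only outside estimates we use are Hoeffding's inequality and the entropy
bound on binomial sums.

Two of our three ingredients are known, and we include their proofs so that the whole
argument can be seen. The degree argument for one parity is due to Beals et
al.~\cite{BBC01}, see also~\cite{FGGS98}, and passing from XOR lemmas to direct
product theorems by expanding a product is a standard device~\cite{VW08,Ung09}.
Direct product theorems that cover parity appear in~\cite{ASdW09,She12,LR13}, and
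Beame, Kornerup and Whitmeyer~\cite{BKW26} prove stronger variants for parity from
first principles. The operator norm bound is textbook
material~\cite[Sec.~4.4]{Ver18}. The third ingredient, Lemma~\ref{lem:decode},
connects the two. It is related to work of Kwok, Lau and Ramachandran~\cite{KLR21}
and of Landa~\cite{Lan20}, who bound the exact scaling factors of random matrices; we
do not use their results.

\subsection{Open problems}

For entrywise-positive matrices, the algorithm of~\cite{vAGN24} makes $o(n^2)$ queries
once the $\ell_1$-error exceeds $n^{-1/2}$ by a sufficiently large polylogarithmic
factor. Theorem~\ref{thm:main} excludes $o(n^2)$ queries at error $C/n$. We do not
know where in this range the quantum speedup disappears.

\section{Lower bounds for matrix scaling}

We begin with the query problem behind the reduction. Section~\ref{sec:instances}
turns its inputs into scaling instances, Section~\ref{sec:marginals} shows how a
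scaling solves it, and Section~\ref{sec:conclusion} deduces
Theorem~\ref{thm:main}.

For $\mat Z\in\{\pm1\}^{k\times s}$, let $\pi(\mat Z)\in\{\pm1\}^k$ be the vector of
row parities, $\pi_i(\mat Z)=\prod_{j}Z_{ij}$. By a \emph{query to $\mat Z$} we mean
any unitary whose matrix entries are affine functions of the $Z_{ij}$. Every function
of one sign is affine, so this includes a query to any matrix in which each entry
depends on at most one $Z_{ij}$. Each query raises the degree of the amplitudes by at
most one. Hence the output probabilities of a $T$-query algorithm are polynomials in
$\mat Z$ of degree at most $2T$~\cite{BBC01}.

\begin{theorem}\label{thm:parity}
Let $\mat Z\in\{\pm1\}^{k\times s}$ be uniformly random, and let
$\vec a\in\{\pm1\}^k$ be the output of a quantum algorithm that makes at most $ks/50$
queries to $\mat Z$. The probability that $\vec a$ differs from $\pi(\mat Z)$ in at
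most $k/25$ positions is at most $2^{-k/2}$.
\end{theorem}

\begin{proof}
The number of subsets of $[k]$ of size at most $k/25$ is at most
$2^{H(1/25)k}\le2^{k/4}$, where $H$ is the binary entropy function. For a fixed error
pattern $\vec d\in\{\pm1\}^k$,
\[
  \Pr[a_i\pi_i(\mat Z)=d_i\text{ for all }i]
  =\Exp\Bigl[\prod_{i=1}^k\frac{1+d_ia_i\pi_i(\mat Z)}2\Bigr]
  \le2^{-k}\sum_{S\subseteq[k]}
   \abs[\Big]{\Exp\Bigl[\prod_{i\in S}a_i\cdot\prod_{i\in S}\pi_i(\mat Z)\Bigr]}.
\]
Now $\Exp[\prod_{i\in S}a_i\mid\mat Z]$ is a polynomial of degree at most $ks/25$,
while $\prod_{i\in S}\pi_i(\mat Z)$ is a product of $s\abs S$ distinct uniform signs,
and so is orthogonal to all polynomials of lower degree. Thus the terms with
$\abs S>k/25$ vanish. Every other term is at most $1$, so the pattern $\vec d$ has
probability at most $2^{-k}2^{k/4}$. At most $2^{k/4}$ patterns have $k/25$ or fewer
entries $-1$, and summing over them gives the claim.
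\end{proof}

\subsection{The scaling instances and their operator norm}\label{sec:instances}

Fix $\beta=10^{-4}$, so that $C=\beta^2$. To $\mat Z\in\{\pm1\}^{n\times n}$ we
associate the matrix $\mat A^Z$ with entries
\[
  A^Z_{ij}=\frac{1+\beta Z_{ij}}{2n^2}\in\Bigl[\frac1{3n^2},\frac1{n^2}\Bigr].
\]
A query to $\mat A^Z$ is a query to $\mat Z$. To analyze its scalings we need just one
property of $\mat Z$.

\begin{lemma}\label{lem:norm}
For uniformly random $\mat Z\in\{\pm1\}^{n\times n}$ we have
$\Pr[\opnorm{\mat Z}>8\sqrt n]\le e^{-3n}$.
\end{lemma}

\begin{proof}
Let $N$ be a maximal set of unit vectors in $\R^n$ with pairwise distances greater
than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of
radius $9/8$, so $\abs N\le9^n$. Replacing unit vectors $\vec u,\vec v$ by nearest
points of $N$ changes $\vec u^T\mat Z\vec v$ by at most $\opnorm{\mat Z}/2$, so
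$\opnorm{\mat Z}\le2\max_{\vec u,\vec v\in N}\vec u^T\mat Z\vec v$. For fixed
$\vec u,\vec v\in N$ we have $\sum_{i,j}(u_iv_j)^2=1$, and Hoeffding's inequality
gives $\Pr[\vec u^T\mat Z\vec v>4\sqrt n]\le e^{-8n}$. Finally,
$81^ne^{-8n}\le e^{-3n}$.
\end{proof}

\subsection{Recovering the parities from the marginals}\label{sec:marginals}

If all column factors were equal, the $i$th row factor would be inversely
proportional to the $i$th row sum of $\mat A^Z$, up to the scaling error, and would
reveal $(\mat Z\vec 1)_i$. We decode as if this were the case. Given
$\vec x,\vec y\in\R^n$, define probability vectors $\vec p,\vec q$ and a number
$\lambda>0$ by
\[
  p_i=\frac{e^{x_i}}{\sum_l e^{x_l}},\qquad
  q_j=\frac{e^{y_j}}{\sum_l e^{y_l}},\qquad
  \lambda=\frac1{2n^2}\sum_{i,j}e^{x_i+y_j}.
\]
Our estimate of $(\mat Z\vec 1)_i$ and our guess for $\pi_i(\mat Z)$ are
\begin{equation}\label{eq:decoder}
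  h_i=\frac1\beta\Bigl(\frac1{\lambda p_i}-n\Bigr),\qquad
  a_i=(-1)^{\lfloor(n-h_i)/2\rceil},
\end{equation}
where $\lfloor\cdot\rceil$ rounds to a nearest integer. Computing $\vec a$ from
$(\vec x,\vec y)$ takes no queries.

\begin{lemma}\label{lem:decode}
Let $\mat Z\in\{\pm1\}^{n\times n}$ satisfy $\opnorm{\mat Z}\le8\sqrt n$, and let
$(\vec x,\vec y)$ be any $(\beta^2/n)$-$\ell_1$-scaling of $\mat A^Z$. Then $\vec a$
differs from $\pi(\mat Z)$ in at most $3n/100$ positions.
\end{lemma}

\begin{proof}
The rescaled matrix has entries $\lambda p_iq_j(1+\beta Z_{ij})$, so its marginals are
\begin{equation}\label{eq:marginals}
  r_i=\lambda p_i\bigl(1+\beta(\mat Z\vec q)_i\bigr),\qquad
  c_j=\lambda q_j\bigl(1+\beta(\mat Z^T\vec p)_j\bigr).
\end{equation}
By assumption, $\norm{n\vec r-\vec 1}_1\le\beta^2$ and
$\norm{n\vec c-\vec 1}_1\le\beta^2$. The entries of $\mat Z\vec q$ and
$\mat Z^T\vec p$ lie in $[-1,1]$. Hence all $n\lambda p_i$ and $n\lambda q_j$ lie in
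$[\frac{1-\beta^2}{1+\beta},\frac{1+\beta^2}{1-\beta}]\subseteq[\frac34,\frac32]$, and
so does their average $\lambda$. In particular,
\begin{equation}\label{eq:crude}
  \frac1\lambda\le2,\qquad \frac1{\lambda p_i}\le2n,\qquad nq_j\le2,\qquad
  \norm{\vec p}_2\le\frac2{\sqrt n}.
\end{equation}

We first use the columns to show that $\vec q$ is almost uniform. The second equation
in~\eqref{eq:marginals} can be written as
\[
  nq_j-\frac1\lambda=\frac{nc_j-1}\lambda-\beta\,nq_j\,(\mat Z^T\vec p)_j .
\]
The entries of $n\vec q$ have mean $1$, so the constant vector closest to $n\vec q$ in
$\ell_2$-norm is $\vec 1$. With~\eqref{eq:crude} this gives
\begin{equation}\label{eq:columns}
  \norm{n\vec q-\vec 1}_2\le\norm{n\vec q-\vec 1/\lambda}_2
  \le2\beta^2+2\beta\cdot8\sqrt n\cdot\frac2{\sqrt n}\le33\beta .
\end{equation}

Next we use the rows. The first equation in~\eqref{eq:marginals} can be written as
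\[
  h_i-(\mat Z\vec 1)_i
  =\frac{1-nr_i}{\beta\lambda p_i}+\bigl(\mat Z(n\vec q-\vec 1)\bigr)_i .
\]
By \eqref{eq:crude}, \eqref{eq:columns} and $\norm\cdot_1\le\sqrt n\,\norm\cdot_2$,
\[
  \norm{\vec h-\mat Z\vec 1}_1
  \le\frac{2n}\beta\cdot\beta^2+\sqrt n\cdot8\sqrt n\cdot33\beta
  =266\beta n\le\frac{3n}{100}.
\]
Thus $\abs{h_i-(\mat Z\vec 1)_i}<1$ for all but at most $3n/100$ indices $i$. Whenever
this holds, $(n-h_i)/2$ rounds to $(n-(\mat Z\vec 1)_i)/2$, the number of entries $-1$
in row $i$, and so $a_i=\pi_i(\mat Z)$.
\end{proof}

\subsection{Concluding the lower bounds}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the algorithm makes at most $n^2/50$ queries. Run it on $\mat A^Z$ for
uniformly random $\mat Z$, and compute $\vec a$ by~\eqref{eq:decoder}. If the
algorithm succeeds, then by Lemma~\ref{lem:decode} either
$\opnorm{\mat Z}>8\sqrt n$, or $\vec a$ differs from $\pi(\mat Z)$ in at most
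$3n/100\le n/25$ positions. By Lemma~\ref{lem:norm} and Theorem~\ref{thm:parity} with
$k=s=n$, it therefore succeeds with probability at most
\[
  e^{-3n}+2^{-n/2}\le(e^{-3}+2^{-1/2})^n<0.76^n<e^{-n/4},
\]
a contradiction.
\end{proof}

This also completes the proof of Theorem~\ref{thm:GN}.\footnote{The entries of
$\mat A^Z$ sum to at most $1$. Theorem~\ref{thm:GN} also follows for algorithms that
are only promised to work when the sum is exactly $1$. Choose $\gamma$ uniformly from
the $n^2+1$ possible sums, run the algorithm on $\mat A^Z/\gamma$, and subtract
$\ln\gamma$ from each $x_i$. The proof above then bounds its success probability by
$(n^2+1)e^{-n/4}$, which is less than $\frac32e^{-n/100}$ for $n\ge30$.}
We finish with sparse matrices. Here~\cite[Cor.~2.16]{GN22} gives
$\widetilde\Omega(m)$ queries for $\ell_2$-error of order $1/(m\sqrt{\ln(m/n)})$ and
success probability $\exp(-C_0n/\ln n)$, by taking direct sums of dense instances and
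repeating the algorithm $O(\ln n)$ times. We use direct sums too, but one run is
enough, so no logarithms are lost.

\begin{corollary}\label{cor:sparse}
Let $n\le m\le n^2$. Suppose that a quantum algorithm finds a
$(10^{-11}n/m)$-$\ell_1$-scaling, with probability at least $\exp(-n/8)$, for every
exactly scalable matrix in $[0,1]^{n\times n}$ with at most $m$ non-zero entries, each
at least $1/(3m)$. Then it makes more than $m/200$ queries, even if it is told the
positions of the non-zero entries.
\end{corollary}

\begin{proof}
Put $s=\lfloor m/n\rfloor$, $t=\lfloor n/s\rfloor$ and $k=ts$, so that $k\ge n/2$ and
$ks\ge m/4$. Cut a uniformly random $\mat Z\in\{\pm1\}^{k\times s}$ into $s\times s$
blocks $\mat Z_1,\dots,\mat Z_t$, and let
\[
  \mat A=\frac sn\bigl(\mat A^{Z_1}\oplus\dots\oplus\mat A^{Z_t}\bigr)
         \oplus\frac1n\mat I_{n-k}.
\]
This matrix has at most $ns\le m$ non-zero entries, each at least $1/(3m)$, in
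positions that do not depend on $\mat Z$. It is exactly scalable because every
entrywise-positive square matrix is~\cite{Sin64}.

Consider an $\eps$-$\ell_1$-scaling of $\mat A$ with
$\eps=10^{-11}n/m\le\beta^2/(400s)$. Its restriction to block $b$ rescales
$\mat A^{Z_b}$; let $\eps_b$ be the sum of the resulting row and column
$\ell_1$-errors for the targets $\vec 1/s$. Then
\[
  \sum_{b=1}^t\eps_b\le\frac ns\cdot2\eps\le4t\eps\le\frac t{100}\cdot\frac{\beta^2}s,
\]
so at most $t/100$ blocks have $\eps_b>\beta^2/s$. Apply~\eqref{eq:decoder} to each
block, with $s$ in place of $n$. If $\opnorm{\mat Z_b}\le8\sqrt s$ for all $b$, then
by Lemma~\ref{lem:decode} at most $k/100+3k/100=k/25$ of the guessed parities are
wrong. By Lemma~\ref{lem:norm} and independence, this condition on $\mat Z$ has
probability at least $(1-e^{-3s})^t\ge0.95^k$.

Suppose now that the algorithm makes at most $m/200\le ks/50$ queries and succeeds
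with probability at least $\sigma$ on every input. Theorem~\ref{thm:parity} gives
$0.95^k\sigma\le2^{-k/2}$, and hence $\sigma<0.76^k<e^{-k/4}\le e^{-n/8}$.
\end{proof}

\end{document}
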